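\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\hD}{\widehat D}
\newcommand{\bP}{{\bf P}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{{\bf R}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Restricted Isometry Property for Subspaces\\ Below the Johnson--Lindenstrauss Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian matrix with $n=O(\eps^{-2}(d+\ln L))$ rows is known to preserve the projection $F$-norm distances among $L$ subspaces of dimension at most $d$ within a factor $1\pm\eps$. We show that the term $\eps^{-2}\ln L$, inherited from the Johnson--Lindenstrauss (JL) Lemma, is not a barrier for separated subspaces. If all squared distances are at least $\Delta\ge0$, then
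\[
n=d+O\Big(\frac{\ln L}{\eps^2(1+\Delta)}+\frac{\sqrt{\ln L}}{\eps}\Big)
\]
rows suffice, once each projected distance is passed through an explicit scalar correction. In particular, $2d$ rows serve $\exp(c\eps^2d^2)$ well-separated subspaces, and $n$ can be of the order of the square root of the JL dimension. The uncorrected distance also gains the factor $1+\Delta$. For $\Delta\le d/8$ we prove that this order of $n-d$ is optimal among all data-independent linear projections and all decoders.
\end{abstract}

\section{Introduction}

Random projection shrinks high-dimensional data without looking at it. Its basic guarantee is the Johnson--Lindenstrauss (JL) Lemma \cite{JL}. For $L$ points in $\R^N$, a Gaussian matrix $\bm\Phi$ with $n=O(\eps^{-2}\ln L)$ rows satisfies
\[
(1-\eps)\|{\bf x}_i-{\bf x}_j\|^2\le\|\bm\Phi{\bf x}_i-\bm\Phi{\bf x}_j\|^2\le(1+\eps)\|{\bf x}_i-{\bf x}_j\|^2,\quad\forall i,j,
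\]
with high probability. Unless $\eps$ is very small, no embedding achieves a lower order \cite{LN,Jain}. The Restricted Isometry Property (RIP) \cite{CT} is the corresponding statement for sparse vectors. For data drawn from a union of subspaces, Li and Gu \cite{LG} proved a RIP in which the objects being compared are the subspaces themselves. The present paper determines how many rows are needed to retain the distances between them.

\subsection{Motivation}

Subspace RIP arose from the clustering of compressed data \cite{HTB,LG}. Guarantees for subspace clustering typically assume that squared affinities are a small fraction of the dimension $d$ \cite{SC,HTB}. The squared distances are then of order $d$. Such a distance is spread over many principal angles, whose errors should partly cancel. The known bounds do not see this cancellation, and charge $\eps^{-2}\ln L$ rows for every set of subspaces.

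A second obstacle is bias. Among any $L$ subspaces of dimension $d$ in $\R^n$, some two have squared distance at most $\frac{d(n-d)}{n}\frac{L}{L-1}$ \cite{CHS}. Hence mutually orthogonal subspaces keep their squared distances within $1\pm\eps$ only if $n\ge d/(\eps+1/L)$. It is natural to ask whether a smaller $n$ destroys the distances or only contracts them in a predictable way.

\subsection{Main Contribution}

We show that the contraction is predictable, and we find the size of the error that remains. Let $D$ denote the projection $F$-norm distance. For two subspaces of $\R^n$ of the same dimension $d$, define the \emph{corrected distance} $\hD$ by
\begin{equation}\label{eq:harm}
\frac1{\hD^2}=\frac1{D^2}-\frac1{n-d}.
\end{equation}
Definition \ref{def:corr} extends this to unequal dimensions. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

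\begin{thm}\label{thm:main}
Let $\X_1,\dots,\X_L\subset\R^N$, $L\ge2$, be nonzero subspaces of dimension at most $d$, and let $\Y_i=\bm\Phi\X_i$ for a Gaussian random matrix $\bm\Phi\in\R^{n\times N}$. Let $0<\eps\le1$, $0<\eta\le1/2$, and $\Delta\ge0$. If
\begin{equation}\label{eq:n}
n\ge d+C\bigg(\frac{\ln(L/\eta)}{\eps^2(1+\Delta)}+\frac{\sqrt{\ln(L/\eta)}}{\eps}\bigg),
\end{equation}
then with probability at least $1-\eta$,
\[
\big|\hD^2(\Y_i,\Y_j)-D^2(\X_i,\X_j)\big|\le\eps\max\{D^2(\X_i,\X_j),\Delta\},\quad\forall i,j.
\]
\end{thm}

Theorem \ref{thm:main} assumes nothing about the positions of the subspaces. It gives relative error $\eps$ for every pair with $D^2\ge\Delta$, and so for all pairs when $\Delta=0$. When $\Delta$ is of order $d$, it shows that $n=2d$ rows suffice for $L=\exp(c\eps^2d^2)$ subspaces. Here $n$ is of order $\eps^{-1}\sqrt{\ln L}$. Corollary \ref{cor:plain} transfers the gain $1+\Delta$ to the uncorrected inequality of \cite{LG}, and Theorem \ref{thm:lower} shows that all three terms in \eqref{eq:n} are necessary.

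\subsection{Related Works}

\subsubsection{RIP of Gaussian Random Projection for Subspaces \cite{LG,LLG}}

The main theorem of \cite{LG} states that all squared distances are preserved within $1\pm\eps$ with probability at least $1-2dL(L-1)/((\eps-d/n)^2n)$, for large $n$. Li, Liu, and Gu \cite{LLG} obtained failure probability ${\rm e}^{-c_2(\eps)n}$ for $n>c_1(\eps)\max\{d,\ln L\}$.

\subsubsection{Near-Isometry on Subspaces and Preservation of Canonical Angles \cite{XLG,JLG}}

Xu, Li, and Gu \cite{XLG} proved that $n\ge C\eps^{-2}\max\{d,\ln L\}$ suffices, with failure probability ${\rm e}^{-c\eps^2n}$. Jiao, Li, and Gu \cite{JLG} showed that the same number of rows preserves each principal angle. These are the closest works, and theirs is the best published bound we know of. They cover many matrix ensembles, while we treat the Gaussian one. For that ensemble we replace $d/\eps^2$ by $d$, and our exponent of the failure probability grows with the distance until it is quadratic in $n-d$.

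\subsubsection{High-Dimensional Canonical Correlation Analysis \cite{Wachter,BHPZ,BG}}

The cosines of the projected principal angles are sample canonical correlations of Gaussian data, and the squared affinity is Pillai's trace. Limit laws are known when the population correlations vanish \cite{Wachter} or have finite rank \cite{BHPZ}; see the survey \cite{BG}. We need finite-sample tails for arbitrary correlations. When one subspace is a line, our correction is close to the classical adjustments of the multiple correlation coefficient \cite{OP}.

Our proof reveals the columns of a random matrix one at a time. This martingale technique is standard \cite{BS}, and Cheng and Montanari \cite{CM} use a martingale argument to obtain dimension-free estimates for ridge regression. Here we follow a pair of orthogonal complements, and add a multiscale bound on their large cosines to reach the quadratic exponent.

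\section{Problem Formulation}

\subsection{Principal angles, affinity, and distance}

Two subspaces $\X_1,\X_2$ of dimensions $1\le d_1\le d_2$ have orthonormal \emph{principal bases} $\{{\bf u}_{1,i}\}$, $\{{\bf u}_{2,j}\}$, for which ${\bf u}_{1,i}^{\rm T}{\bf u}_{2,j}=0$ when $i\ne j$ and ${\bf u}_{1,i}^{\rm T}{\bf u}_{2,i}=\lambda_i$. The numbers $1\ge\lambda_1\ge\dots\ge\lambda_{d_1}\ge0$ are the cosines of the principal angles, called \emph{cosines} for short. We put $\sigma_i^2=1-\lambda_i^2$.

\begin{defi}[\cite{SC,LG}]
With $\bP_k$ the orthogonal projector onto $\X_k$, the affinity and the projection $F$-norm distance are given by
\[
\aff^2(\X_1,\X_2)=\tr(\bP_1\bP_2)=\sum_i\lambda_i^2,\qquad D^2(\X_1,\X_2)=\tfrac12\|\bP_1-\bP_2\|_F^2 .
\]
\end{defi}

Expanding the square gives
\begin{equation}\label{eq:Daff}
D^2=\frac{d_1+d_2}2-\aff^2=\frac{d_2-d_1}2+\sum_i\sigma_i^2 .
\end{equation}

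\subsection{From distance to corrected distance}

\begin{defi}\label{def:corr}
For $\Y_1,\Y_2\subset\R^n$ of dimensions $d_1\le d_2<n$, let $M=n-d_1$, $m=n-d_2$, $\bar m=(M+m)/2$, and
\[
\hD^2(\Y_1,\Y_2)=\frac{Mm}{\bar m-D^2(\Y_1,\Y_2)}-\bar m .
\]
\end{defi}

Passing to orthogonal complements preserves $D$. By \eqref{eq:Daff}, the denominator therefore equals $\aff^2(\Y_1^\perp,\Y_2^\perp)\in[0,m]$, and $\hD^2\in[(d_2-d_1)/2,\infty]$. For $d_1=d_2$ we recover \eqref{eq:harm}.

\subsection{Projection of subspaces}

Let $\bm\Phi\in\R^{n\times N}$ have independent $\mathcal N(0,1/n)$ entries, where $n>d_2$. Then $\Y_k=\bm\Phi\X_k$ has dimension $d_k$ almost surely. Subscripts $\X$ and $\Y$ mark quantities before and after projection. For any two subspaces put
\[
y(\cE,\cF)=\frac{\dim\cE\cdot\dim\cF}{\aff^2(\cE,\cF)} .
\]
Since $\bar m+D_\X^2=n-\aff_\X^2$, we have
\begin{equation}\label{eq:err}
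\hD_\Y^2-D_\X^2=y(\Y_1^\perp,\Y_2^\perp)-(n-\aff_\X^2).
\end{equation}
In words, we must show that the complements overlap as much as two independent random subspaces would in a space of dimension $n-\aff_\X^2$.

\section{Main Results}

We begin with one pair of subspaces, then return to the uncorrected distance, and end with the lower bound.

\subsection{Concentration of the corrected distance after random projection}

\begin{thm}\label{thm:pair}
Let $\X_1,\X_2$ have dimensions $d_1\le d_2<n$, and let $m=n-d_2$. For $0<\eps\le1$ and every positive $\Delta\ge D_\X^2$,
\[
\Prob\big(|\hD_\Y^2-D_\X^2|>\eps\Delta\big)\le C\exp\big(-c\,\eps^2\,m\min\{m,1+\Delta\}\big).
\]
\end{thm}
\begin{proof}See Section \ref{sec:pair}.\end{proof}

\begin{rem}
1) The dimensions enter the bound only through $m$, which may be far smaller than $d_2$.
2) For $d_1=d_2=d$, the theorem places $D_\Y^2$ near $mD_\X^2/(m+D_\X^2)$. The estimate in \cite{LG,LLG} is $(1-d/n)D_\X^2$. The two agree for orthogonal subspaces, and differ by a factor of about $1-d/n$ for close ones.
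\end{rem}

\subsection{Restricted Isometry Property without correction}

\begin{cor}\label{cor:plain}
In the setting of Theorem \ref{thm:main}, suppose that $\Delta\le D^2(\X_i,\X_j)\le\Delta'$ for all $i\ne j$, and replace \eqref{eq:n} by
\[
n\ge d+C\Big(\frac{\Delta'}{\eps}+\frac{\ln(L/\eta)}{\eps^2(1+\Delta)}\Big).
\]
Then with probability at least $1-\eta$,
\[
(1-\eps)D^2(\X_i,\X_j)\le D^2(\Y_i,\Y_j)\le(1+\eps)D^2(\X_i,\X_j),\quad\forall i,j .
\]
\end{cor}
\begin{proof}See Section \ref{sec:main}.\end{proof}

The choice $\Delta=0$, $\Delta'=d$ is always allowed, so the corollary implies the Gaussian subspace RIP of \cite{LLG,XLG}. When $\Delta$ is of order $d$, it shows that $O(d/\eps)$ rows serve $\exp(\eps d^2)$ subspaces.

\subsection{Optimality of the number of rows}

\begin{thm}\label{thm:lower}
Fix $n,d\ge1$, $L\ge2$, $0<\eps\le1/4$, $0<\eta\le1/100$, and $0\le\Delta\le d/8$. Suppose that for infinitely many $N$ there are a random matrix $\bm\Psi\in\R^{n\times N}$ and a decoder with the following property. For any $d$-dimensional $\X_1,\dots,\X_L\subset\R^N$ with pairwise squared distances at least $\Delta$, the decoder, given $\bm\Psi$ and $\bm\Psi\X_1,\dots,\bm\Psi\X_L$, returns all $D^2(\X_i,\X_j)$ within a factor $1\pm\eps$ with probability at least $1-\eta$. Then
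\[
n\ge d+c\bigg(\frac{\ln(L/\eta)}{\eps^2(1+\Delta)}+\frac{\sqrt{\ln(L/\eta)}}{\eps}\bigg).
\]
\end{thm}
\begin{proof}See Section \ref{sec:lower}.\end{proof}

Some upper limit on $\Delta$ is needed here, since for $\Delta\ge d/(1+\eps)$ the constant answer $d$ is always accurate enough.

\section{Proofs of the Main Results}

We use three standard facts. For a random variable, $\|X\|_p=(\E|X|^p)^{1/p}$.

\begin{itemize}
\item[(F1)] \cite[Sections 2.7--2.8]{Ver} If the $X_j$ are independent with sub-exponential norms at most $u_j$, then $\|\sum_j(X_j-\E X_j)\|_p\le C\big((p\sum_ju_j^2)^{1/2}+p\max_ju_j\big)$ for $p\ge2$. For a product of two centered Gaussian variables, the sub-exponential norm is at most $C$ times the product of their standard deviations. For a nonnegative quadratic form in centered jointly Gaussian variables, it is at most $C$ times the mean.

\item[(F2)] Let the $X_i$ be martingale differences whose conditional $L_p$ norms are at most $\sqrt{pv_i}+pu_i$ for all $p\ge2$, with deterministic $u_i\le\sqrt{v_i}$. Then
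\[
\Prob\Big(\max_k\Big|\sum_{i\le k}X_i\Big|\ge h\Big)\le2\exp\Big(-c\min\Big\{\frac{h^2}{\sum_iv_i},\frac{h}{\max_iu_i}\Big\}\Big).
\]
Indeed, \cite[Theorem 2.3]{BLM} bounds the conditional mean of ${\rm e}^{sX_i}$ by ${\rm e}^{Cs^2v_i}$ for $|s|\le c/u_i$, and Doob's maximal inequality applies.

\item[(F3)] \cite[Theorem 5.17]{Meckes} If $\bf O$ is Haar distributed on $SO(\mu)$ and $f$ is $\Lambda$-Lipschitz in the $F$-norm, then $\Prob(|f({\bf O})-\E f|\ge s)\le2\exp(-c\mu s^2/\Lambda^2)$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:pair}}\label{sec:pair}

The proof rests on two groups of lemmas, which are proved in the Appendix.

\subsubsection{A chain of orthogonal complements}

Let $\cE_0,\cF_0$ be subspaces of the same dimension $\mu_0$, and let $\lambda_1,\dots,\lambda_k\in[0,1]$ with $k<\mu_0$. Let $({\bf g}_i,{\bf g}_i')$ be independent pairs of jointly Gaussian standard vectors with $\E\,{\bf g}_i({\bf g}_i')^{\rm T}=\lambda_i{\bf I}$. The \emph{chain} is
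\[
\cE_i=\cE_{i-1}\cap{\bf g}_i^\perp,\qquad\cF_i=\cF_{i-1}\cap({\bf g}_i')^\perp .
\]
We call $\mu_i=\mu_0-i$ its \emph{level}, and we write
\[
T_i=\aff^2(\cE_i,\cF_i),\qquad y_i=\mu_i^2/T_i,\qquad y_i^*=y_0-\sum_{l\le i}\lambda_l^2 .
\]
Both $y_i$ and $y_i^*$ are at least $\mu_i$. We shall see that $y_i$ follows its \emph{target} $y_i^*$.

Let $r_1\ge r_2\ge\cdots$ be the cosines of $(\cE_0,\cF_0)$, and let $\bR={\rm diag}(r_j)$. Let the columns of ${\bf A},{\bf B}\in\R^{\mu_0\times k}$ be the coordinates of ${\bf g}_i$ and ${\bf g}_i'$ along the two principal bases. The pairs $(A_{ji},B_{ji})$ are independent, with standard normal entries of correlation $\lambda_ir_j$. The nonzero cosines of $(\cE_k,\cF_k)$ are the nonzero singular values of
\begin{equation}\label{eq:PRQ}
\bP\bR\bQ,
\end{equation}
where $\bP$ and $\bQ$ project onto the orthogonal complements of the column spaces of $\bf A$ and $\bf B$. It follows that the cosines form a Markov chain, and that the $j$th largest cosine never increases. Also, $\cE_k$ is a uniformly random subspace of $\cE_0$, and $\cF_k$ is one of $\cF_0$, although the two are dependent.

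\begin{lem}\label{lem:step}
Consider one step with parameter $\lambda$, from a pair at level $\mu\ge2$ with cosines $r_j$ and squared affinity $T>0$ to a pair with squared affinity $T'$. Put $t=T/\mu$, $y=\mu^2/T$, and
\[
\xi=T'-\frac{(\mu-1)^2}{y-\lambda^2}.
\]
Let $0<\omega\le1$ and $\omega/\mu\le\delta\le\omega$, and assume one of the following:
\begin{itemize}
\item[(i)] $1-\lambda r_j^2\le\omega$ for all $j$, and $1-\lambda t\le\delta$;
\item[(ii)] $r_j^2\le\omega=\delta$ for all $j$.
\end{itemize}
Let $\tilde\xi$ be $\xi$ clipped to $[-C_*\omega,C_*\omega]$, for a suitable absolute constant $C_*$. Then
\[
|\E\tilde\xi|\le\frac{C\sqrt{\omega\delta}}{\mu},\qquad\|\tilde\xi\|_p\le C\Big(\sqrt{\frac{p\omega\delta}\mu}+\frac{p\omega}\mu\Big)\ \ (p\ge2),\qquad\Prob(\tilde\xi\ne\xi)\le3{\rm e}^{-c\mu}.
\]
If $\omega=1$ or if (ii) holds, then $\tilde\xi=\xi$.
\end{lem}

Summing these errors controls the chain in two situations. In the first the subspaces stay close. In the second no cosine is much larger than the root mean square of the cosines.

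\begin{lem}\label{lem:run}
Let $\nu=\mu_k$ be the final level, and let $0<\eps\le1/4$.
\begin{itemize}
\item[(a)] If $\cE_0=\cF_0$, $\Delta>0$, and $\sum_{i\le k}\sigma_i^2\le\Delta\le\nu$, then
\[
\Prob(|y_k-y_k^*|>2\eps\Delta)\le C{\rm e}^{-c\eps^2\nu(1+\Delta)}.
\]
\item[(b)] If $\mu_0\le H\nu$ and $0<r_1^2\le HT_0/\mu_0$, then, with constants depending only on $H$,
\[
\Prob(|y_k-y_k^*|>2\eps y_k^*)\le C_H{\rm e}^{-c_H\eps^2\nu^2}.
\]
\end{itemize}
\end{lem}

\subsubsection{Large cosines and random subspaces}

At level $\mu$ we cannot expect to exclude a single large cosine with failure probability as small as ${\rm e}^{-c\mu^2}$. We therefore count the large cosines and remove them.

\begin{lem}\label{lem:trim}
For $\tau>0$, let $\tilde\bR$ be $\bR$ with the entries larger than $\tau$ set to zero, and let $S=\sum_{r_j>\tau}r_j^2$. Chains with the same parameters started from $\bR$ and from $\tilde\bR$ can be coupled so that $|T_k-\tilde T_k|\le4S$.
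\end{lem}

\begin{lem}\label{lem:count}
There is an absolute constant $C_1\ge1$ with the following property. For a fixed and a uniformly random $k$-dimensional subspace of $\R^\mu$, $k<\mu$, the number $\ell$ of their cosines larger than $C_1\sqrt{k/\mu}$ satisfies $\Prob(\ell\ge s)\le{\rm e}^{-4sk}$ for all integers $s\ge1$.
\end{lem}

The last lemma handles unequal dimensions.

\begin{lem}\label{lem:last}
Let ${\bf G}\in\R^{M\times M}$ be positive semidefinite with $\|{\bf G}\|\le\omega$ and $\tr{\bf G}\le M\delta$. Let $\bf V$ be an orthonormal basis of a uniformly random $m$-dimensional subspace of $\R^M$. For $0<\eps\le1$,
\[
\Prob\Big(\Big|\frac{\tr({\bf V}^{\rm T}{\bf GV})}m-\frac{\tr{\bf G}}M\Big|>3\eps\delta\Big)\le C{\rm e}^{-c\eps^2mM\delta/\omega}.
\]
\end{lem}

We now prove the theorem in five steps.

\medskip\noindent{\bf Step 1) Reductions.}
It suffices to bound the error by $C\eps\Delta$ for all $\eps\le\eps_0$, where $\eps_0$ is a small absolute constant, and then to rescale $\eps$. We may assume $\eps m\ge1$, since otherwise the claim is trivial. We may also assume $\Delta\le\max\{m,D_\X^2\}$, because lowering $\Delta$ to this value does not change the exponent.

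Put ${\bf g}_i=\sqrt n\,\bm\Phi{\bf u}_{1,i}$ and ${\bf g}_i'=\sqrt n\,\bm\Phi{\bf u}_{2,i}$, and run the chain for $d_1$ steps from $\cE_0=\cF_0=\R^n$. It ends at level $M$, with $\cE_{d_1}=\Y_1^\perp$ and $y_{d_1}^*=n-\aff_\X^2$. The vectors ${\bf g}_i'$ with $i>d_1$ are independent of the chain. Hence, given the chain, $\Y_2^\perp$ is a uniformly random $m$-dimensional subspace of $\cF_{d_1}$. By \eqref{eq:Daff}, $\sum_i\sigma_i^2\le\Delta$.

If $\Delta\le M$, Lemma \ref{lem:run}(a) gives
\begin{equation}\label{eq:near}
|y_{d_1}-y_{d_1}^*|\le2\eps\Delta
\end{equation}
outside an event of probability $C{\rm e}^{-c\eps^2M(1+\Delta)}$, and we go to Step 5. In Steps 2--4 we assume $\Delta>M$, so that $\Delta=D_\X^2$.

\medskip\noindent{\bf Step 2) Blocks.}
Fix an integer $K\ge4C_1^4$. Let $\nu_0=\lceil\Delta\rceil$, so that $M<\nu_0<n$. Let $J$ be the least integer with $MK^J\ge\nu_0$, and put $\nu_q=MK^{J-q}$ for $1\le q\le J$. Thus $\nu_1<\nu_0\le K\nu_1$ and $\nu_J=M$. A superscript $(q)$ refers to level $\nu_q$. The targets satisfy
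\[
\Delta\le\bar m+D_\X^2\le y^{*(q)}\le\nu_0+\Delta\le3\Delta .
\]
Let $e_q=|y^{(q)}-y^{*(q)}|$. Whenever $e_q\le\Delta/2$, we have
\begin{equation}\label{eq:T}
\frac{\nu_q^2}{4\Delta}\le T^{(q)}\le\frac{2\nu_q^2}{\Delta}.
\end{equation}
By Lemma \ref{lem:run}(a), $e_0\le2\eps\Delta$ outside an event of probability $C{\rm e}^{-c\eps^2M^2}$.

\medskip\noindent{\bf Step 3) The large cosines carry little energy.}
Define
\[
\tau_q=3K\sqrt{\nu_q/\Delta},\qquad S_q=\sum_{j:\,r_j^{(q)}>\tau_q}\big(r_j^{(q)}\big)^2,
\]
where cosines with index beyond the level are taken to be zero. Since $\tau_0\ge\tau_1\ge1$, we have $S_0=S_1=0$.

For $q\ge2$, represent the passage from level $\nu_{q-1}=K\nu_q$ to level $\nu_q$ by \eqref{eq:PRQ}. Let $\bm\Pi$ project onto the first $\nu_q$ coordinates. Let $\ell_q$ be the total number of singular values of $\bP\bm\Pi$ and of $\bm\Pi\bQ$ that exceed $C_1/\sqrt K$. Conditionally on the chain down to level $\nu_{q-1}$, Lemma \ref{lem:count} applies to each of these two matrices. By the Cauchy--Schwarz inequality, the conditional mean of ${\rm e}^{\nu_q\ell_q}$ is at most $1+\sum_{s\ge1}{\rm e}^{-2s\nu_q}\le1+2{\rm e}^{-2\nu_q}$. The product of these bounds over $q$ is at most $2$. Markov's inequality then shows that
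\begin{equation}\label{eq:budget}
\sum_{q=2}^J\nu_q\ell_q\le\frac{\eps mM}{9K^3}
\end{equation}
outside an event of probability $2{\rm e}^{-c\eps mM}$.

Next write $\bP\bR\bQ=(\bP\bm\Pi)\bR(\bm\Pi\bQ)+\bP({\bf I}-\bm\Pi)\bR\bQ$. Singular values obey $s_{i+j-1}({\bf XY})\le s_i({\bf X})s_j({\bf Y})$ and $s_i({\bf X}+{\bf Y})\le s_i({\bf X})+\|{\bf Y}\|$. Therefore
\begin{equation}\label{eq:contract}
r^{(q)}_{j+\ell_q}\le\frac{C_1^2}K\,r_j^{(q-1)}+r^{(q-1)}_{\nu_q+1},\quad\forall j\ge1 .
\end{equation}
If $e_{q-1}\le\Delta/2$, then by \eqref{eq:T} the last term is at most $(T^{(q-1)}/\nu_q)^{1/2}\le K\sqrt{2\nu_q/\Delta}\le\tau_q/2$. The choice of $K$ gives $C_1^2\tau_{q-1}/K\le\tau_q/2$.

Put $j_1=0$ and $j_l=\ell_2+\dots+\ell_l$, and suppose that $e_0,\dots,e_{q-1}\le\Delta/2$. Induction in \eqref{eq:contract} yields $r^{(l)}_{j_l+1}\le\tau_l$ for $1\le l\le q$. Hence only indices $j\le j_q$ contribute to $S_q$. For $j_{l-1}<j\le j_l$ with $2\le l\le q$, monotonicity gives $r_j^{(q)}\le r_j^{(l-1)}\le\tau_{l-1}$. On the event \eqref{eq:budget} we conclude that
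\begin{equation}\label{eq:S}
S_q\le\sum_{l=2}^q\ell_l\tau_{l-1}^2=\frac{9K^3}\Delta\sum_{l=2}^q\nu_l\ell_l\le\frac{\eps mM}\Delta .
\end{equation}

\medskip\noindent{\bf Step 4) The error of each block.}
Let $\mathcal A_q$ be the event that $e_q\le\Delta/2$ and $S_q\le\eps mM/\Delta$. For $1\le q\le J$ put $\eps_q=\eps\sqrt{M/\nu_q}$. Then $\sum_q\eps_q\le2\eps$ and $\eps mM\le\eps_q\nu_q^2$.

Condition on the chain down to level $\nu_{q-1}$, and assume $\mathcal A_{q-1}$. By \eqref{eq:T},
\[
S_{q-1}\le\eps_q\nu_q^2/\Delta\le4\eps_qT^{(q-1)} .
\]
Set the cosines larger than $\tau_{q-1}$ to zero, and run this trimmed chain to level $\nu_q$. Its initial squared affinity is $T^{(q-1)}(1+O(\eps_q))\ge\nu_{q-1}^2/(8\Delta)$. It therefore satisfies the hypotheses of Lemma \ref{lem:run}(b) with $H=72K^2$. Its final target is
\[
\tilde y^*=y^{*(q)}+\big(y^{(q-1)}-y^{*(q-1)}\big)+O(\eps_q\Delta)\in[\Delta/4,5\Delta].
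\]
Outside an event of probability $C{\rm e}^{-c\eps_q^2\nu_q^2}=C{\rm e}^{-c\eps^2M\nu_q}$, its final squared affinity is $(1+O(\eps_q))\nu_q^2/\tilde y^*$. By Lemma \ref{lem:trim}, $T^{(q)}$ differs from this by at most $4\eps_q\nu_q^2/\Delta$. Thus $y^{(q)}=\tilde y^*+O(\eps_q\Delta)$. For an absolute constant $C_2$ we have shown that
\begin{equation}\label{eq:block}
\Prob\big(\mathcal A_{q-1}\cap\{e_q>e_{q-1}+C_2\eps_q\Delta\}\big)\le C{\rm e}^{-c\eps^2M\nu_q}.
\end{equation}

The $\nu_q$, $q\ge1$, are distinct multiples of $M$, and $\eps M\ge1$. Hence these bounds sum to at most $C{\rm e}^{-c\eps^2M^2}$. Suppose that $e_0\le2\eps\Delta$, that \eqref{eq:budget} holds, and that none of the events in \eqref{eq:block} occurs. If $(2+2C_2)\eps_0\le1/2$, induction on $q$ using \eqref{eq:S} shows that every $\mathcal A_q$ holds. So with probability at least $1-C{\rm e}^{-c\eps^2mM}$,
\begin{equation}\label{eq:far}
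|y_{d_1}-y_{d_1}^*|\le(2+2C_2)\eps\Delta,\qquad S_J\le\eps mM/\Delta .
\end{equation}

\medskip\noindent{\bf Step 5) Unequal dimensions.}
Let $\bR$ now hold the cosines at level $M$, and condition on the chain. With $\bf V$ as in Lemma \ref{lem:last},
\[
y_{d_1}=\frac Mt,\qquad y(\Y_1^\perp,\Y_2^\perp)=\frac M{t'},\qquad\text{where}\quad t=\frac{\tr\bR^2}M,\quad t'=\frac{\tr({\bf V}^{\rm T}\bR^2{\bf V})}m .
\]

If $\Delta\le M$, then \eqref{eq:near} gives $y_{d_1}\le M+2\Delta$. Hence $t\ge1/3$ and $\tr({\bf I}-\bR^2)=t(y_{d_1}-M)\le2\Delta$. Apply Lemma \ref{lem:last} to ${\bf G}={\bf I}-\bR^2$ with $\omega=\min\{1,2\Delta\}$ and $\delta=2\Delta/M$. It gives $|t'-t|\le6\eps\Delta/M$ outside an event of probability $C{\rm e}^{-c\eps^2m(1+\Delta)}$.

If $\Delta>M$, then \eqref{eq:far} and \eqref{eq:T} give $M/(4\Delta)\le t\le2M/\Delta$. The cosines above $\tau_J$ contribute at most $S_J/m\le\eps M/\Delta$ to each of $t$ and $t'$. Apply Lemma \ref{lem:last} to the rest of $\bR^2$ with $\omega=\tau_J^2$ and $\delta=2M/\Delta$. It gives $|t'-t|\le7\eps M/\Delta$ outside an event of probability $C{\rm e}^{-c\eps^2mM}$.

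In both cases $|M/t'-M/t|\le C\eps\Delta$. Together with \eqref{eq:err}, \eqref{eq:near}, \eqref{eq:far}, and $M\ge m$, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:plain}}\label{sec:main}

Equal subspaces have $\hD=D=0$. To every other pair apply Theorem \ref{thm:pair} with $\max\{D^2(\X_i,\X_j),\Delta\}$ in place of $\Delta$. Here $m\ge n-d$. If $C_0\ge1$ is the constant in \eqref{eq:n}, the pair fails with probability at most $C(\eta/L)^{cC_0}$. For large $C_0$, a union bound proves Theorem \ref{thm:main}.

For the corollary put $u=\ln(L/\eta)\ge1$. We have
\[
\frac{\sqrt u}\eps\le2\Big(\frac{\Delta'}\eps+\frac u{\eps^2(1+\Delta)}\Big).
\]
This is immediate if $\Delta\le1$. Otherwise it follows from $\Delta'\ge(1+\Delta)/2$ and the arithmetic--geometric mean inequality. So Theorem \ref{thm:main} applies with $\eps/2$, and every pair has $|\hD_\Y^2-D_\X^2|\le\eps D_\X^2/2$. Solving Definition \ref{def:corr} for $D_\Y^2$ gives
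\[
0\le\hD_\Y^2-D_\Y^2=\frac{\hD_\Y^4-(d_2-d_1)^2/4}{\bar m+\hD_\Y^2}\le\frac{4\Delta'}{n-d}D_\X^2\le\frac\eps2D_\X^2 .
\]
Adding the two errors proves the corollary. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

{\bf Step 1) Reduction to Gaussian matrices.}
We use subspaces of $\R^{Ld}$, placed in $\R^N$ by a uniformly random isometry $\bf W$. Factor $\bm\Psi={\bf GO}$, where ${\bf O}\in\R^{n\times N}$ has orthonormal rows. Then $\bf OW$ is independent of $\bm\Psi$, and is distributed as an $n\times Ld$ corner of a Haar orthogonal matrix. From the subspaces ${\bf OW}\X_i$ one can simulate the input of the decoder, by drawing $\bm\Psi$ and applying $\bf G$. As $N\to\infty$, the matrix $\sqrt N\,{\bf OW}$ converges in total variation to a standard Gaussian matrix \cite{DEL}. For large $N$ we thus obtain a randomized decoder that sees only the Gaussian projections $\Y_i$ and succeeds with probability at least $1-2\eta$.

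\medskip\noindent{\bf Step 2) Reduction to testing.}
Take two \emph{types} of pairs of $d$-dimensional subspaces of $\R^{2d}$. Assume that their squared distances are positive, are at least $\Delta$, and have ratio at least $1+3\eps>(1+\eps)/(1-\eps)$. Let ${\rm KL}$ be the Kullback--Leibler divergence between the two laws of the projected pair.

Place $\lfloor L/2\rfloor$ pairs in mutually orthogonal blocks, with types chosen by independent fair coins. Add one more orthogonal subspace if $L$ is odd. The projected blocks are independent, and a successful decoder identifies every type. The least error probability $p$ for one block is at least ${\rm e}^{-{\rm KL}}/4$ \cite[Lemma 2.6]{Tsy}. From $(1-p)^{\lfloor L/2\rfloor}\ge1-2\eta$ we get $pL/3\le3\eta$. Since $L/\eta\ge200$,
\begin{equation}\label{eq:KL}
{\rm KL}\ge\ln\frac L{36\eta}\ge\frac14\ln\frac L\eta\ge1 .
\end{equation}
In particular $m=n-d\ge1$, for otherwise every $\Y_i$ equals $\R^n$. The theorem will follow from
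\begin{equation}\label{eq:goal}
\ln(L/\eta)\le C\eps^2m\min\{m,1+\Delta\}.
\end{equation}

\medskip\noindent{\bf Step 3) Changing the size of the angles.}
Let $k=\max\{1,\lceil2\Delta\rceil\}$, so that $k\le d$ and $k\le2(1+\Delta)$. Take pairs with $d-k$ zero angles and $k$ angles whose squared sine is $1/2$ in one type and $(1+3\eps)/2$ in the other. Let $\mathcal Z$ be the image of the common part. The projected pair is determined by $\mathcal Z$ and by the components in $\mathcal Z^\perp$ of the other projected principal vectors. Given $\mathcal Z$, these consist of $k(m+k)$ independent bivariate normal vectors. The correlations in the two types lie in $[0,1/\sqrt2]$ and differ by $O(\eps)$. Hence
\begin{equation}\label{eq:KL1}
{\rm KL}\le C\eps^2k(m+k).
\end{equation}
If $k<2m$, then \eqref{eq:KL} and \eqref{eq:KL1} give \eqref{eq:goal}.

\medskip\noindent{\bf Step 4) Changing the number of angles.}
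Suppose that $k\ge2m$. Then $m\le1+\Delta$ and $k\le4\Delta\le d/2$. By \eqref{eq:KL} and \eqref{eq:KL1}, $\eps k\ge c$. So $k'=\lceil(1+3\eps)k\rceil$ satisfies $k'\le d$ and $k'-k\le C\eps k$. Take pairs with $s$ right angles and $d-s$ zero angles, for $s\in\{k,k'\}$.

Given $\mathcal Z$, the complements $\Y_1^\perp,\Y_2^\perp$ are independent uniform $m$-dimensional subspaces of $\mathcal Z^\perp$, which has dimension $m+s$. Their cosines are distributed as the singular values of an $m\times m$ corner $\bf X$ of a Haar matrix in $O(m+s)$. By rotation invariance, the projected pair can be generated from $\bf X$ without knowing $s$. Thus ${\rm KL}$ is at most the divergence between the two laws of $\bf X$. By \cite[Chapter 7]{Eaton}, $\bf X$ has density ${\rm e}^{-F(s)}\det({\bf I}-{\bf X}^{\rm T}{\bf X})^{(s-m-1)/2}$ on $\|{\bf X}\|<1$. The normalization is the matrix beta integral, valid for all real $s\ge m$:
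\[
F(s)=\frac{m^2}2\ln\pi+\sum_{j=1}^m\Big(\ln\Gamma\Big(\frac{s-j+1}2\Big)-\ln\Gamma\Big(\frac{s+m-j+1}2\Big)\Big).
\]
This is an exponential family in $s$, so ${\rm KL}\le\frac12(k'-k)^2\max_{[k,k']}F''$. All arguments of $\Gamma$ are at least $k/4\ge1/2$, and $|(\ln\Gamma)'''(x)|\le C/x^2$ for $x\ge1/2$. The mean value theorem gives $F''\le Cm^2/k^2$. Hence ${\rm KL}\le C\eps^2m^2$, and \eqref{eq:goal} follows from \eqref{eq:KL}. \qed

\section{Verification in Two Solvable Cases}

We report no simulations, but two exact computations provide a check. Both have $d_1=d_2=d$.

First take $s$ right angles and $d-s$ zero angles, so that $D_\X^2=s$. As above, the complements are independent uniform subspaces of a space of dimension $m+s$. Their squared affinity has mean $m^2/(m+s)$. Hence $\E D_\Y^2=ms/(m+s)$, which is exactly the value that \eqref{eq:harm} sends back to $s$.

Next let all angles tend to zero in proportion to a diagonal matrix $\bm\Theta\ne{\bf 0}$. Then $D_\Y^2/D_\X^2$ converges in law to $\|\bP{\bf B}\bm\Theta({\bf A}^{\rm T}{\bf A})^{-1/2}\|_F^2/\|\bm\Theta\|_F^2$. Here ${\bf A},{\bf B}$ are independent $n\times d$ standard Gaussian matrices, and $\bP$ projects onto the complement of the column space of $\bf A$. For $m\ge2$ this limit has mean $m/(m-1)$, however close $d/n$ is to one. This agrees with \eqref{eq:harm}, which leaves small distances almost unchanged.

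\section{Conclusion}

Gaussian projection contracts the distance between subspaces according to a simple law, and the relative fluctuation around this law decreases as the subspaces move apart. As a result, the distances among well-separated subspaces can be recovered from far fewer rows than the JL Lemma suggests. For $\Delta\le d/8$ we determined the number of rows needed beyond $d$ up to an absolute constant. The upper bounds rely on rotation invariance, and we do not know whether they extend to Bernoulli or structured matrices.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:step}}

Let ${\bf a},{\bf b}\in\R^\mu$ be the coordinates of ${\bf g}/\sqrt\mu$ and ${\bf g}'/\sqrt\mu$ along the principal bases. The pairs $(a_j,b_j)$ are independent, with variances $1/\mu$ and correlation $\lambda r_j$. By \eqref{eq:PRQ}, $T'=T-\alpha-\beta+\kappa^2$, where
\[
\alpha=\frac{\sum_jr_j^2a_j^2}{\|{\bf a}\|^2},\qquad\beta=\frac{\sum_jr_j^2b_j^2}{\|{\bf b}\|^2},\qquad\kappa=\frac{\sum_jr_ja_jb_j}{\|{\bf a}\|\|{\bf b}\|}.
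\]
The identity $(\mu-1)^2=(\mu-2+x)(\mu-x)+(1-x)^2$ with $x=\lambda^2t$ gives
\begin{equation}\label{eq:xi}
\xi=-(\alpha-t)-(\beta-t)+(\kappa^2-\lambda^2t^2)-\frac{t(1-\lambda^2t)^2}{\mu-\lambda^2t}.
\end{equation}
Both $T'$ and $(\mu-1)^2/(y-\lambda^2)$ lie in $[T-2r_1^2,T]$, so $|\xi|\le2r_1^2$. With $C_*\ge2$, this proves the last sentence of the lemma.

Let $\Omega=\{\|{\bf a}\|\ge1/2,\ \|{\bf b}\|\ge1/2\}$, so that $\Prob(\Omega^c)\le2{\rm e}^{-c\mu}$. Put $\rho_p=\sqrt{p\omega\delta/\mu}+p\omega/\mu$. In what follows, moment bounds are meant on every range $2\le p\le H\mu$, with constants depending only on $H$. Call $X$ \emph{negligible} if $\|X1_\Omega\|_p\le C\rho_p\sqrt{p/\mu}$. Call $X$ \emph{regular} if $X=X_0+X_1$ on $\Omega$, where $\E X_0=0$, $\|X_0\|_p\le C\rho_p$, and $X_1$ is negligible. We use two rules.

\emph{Squares.} If $X$ is regular, then $X^2/\omega$ is negligible, and hence so is $X^2$. This holds because $\rho_{2p}^2/\omega\le C\rho_p\sqrt{p/\mu}$.

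\emph{Ratios.} Let $Q=\sum_jQ_j$ have independent terms with sub-exponential norms $u_j\le C\omega/\mu$, where $\sum_ju_j\le C\delta$. Let $W$ be one of $\|{\bf a}\|^2$, $\|{\bf b}\|^2$, $\|{\bf a}\|\|{\bf b}\|$. Then $Q/W-\E Q$ is regular. To see this, put $Y=|\|{\bf a}\|^2-1|+|\|{\bf b}\|^2-1|$. We have $|\E Q|\le C\delta$, and (F1) gives $\|Q-\E Q\|_p\le C\rho_p$ and $\|Y\|_p\le C\sqrt{p/\mu}$. On $\Omega$, Taylor's formula gives both $1/W=1+O(Y)$ and $1/W=1+W_0+O(Y^2)$, where $W_0$ is a fixed linear combination of $\|{\bf a}\|^2-1$ and $\|{\bf b}\|^2-1$. Therefore
\[
Q/W-\E Q=(Q-\E Q)+W_0\,\E Q+O\big(|Q-\E Q|Y+\delta Y^2\big).
\]
The first two terms form $X_0$, since $\delta\sqrt{p/\mu}\le\rho_p$. The last is negligible by the Cauchy--Schwarz inequality.

In case (ii), the ratio rule shows that $\alpha-t$, $\beta-t$, and $\zeta=\sqrt\omega(\kappa-\lambda t)$ are regular. So is $\kappa^2-\lambda^2t^2=(2\lambda t/\sqrt\omega)\zeta+\zeta^2/\omega$, because $t\le\sqrt\omega$.

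In case (i), the ratio rule with $Q_j=(1-r_j^2)a_j^2$ shows that $\alpha-t$ is regular, and likewise $\beta-t$. Moreover,
\[
1-\kappa=\frac{\sum_jQ_j}{\|{\bf a}\|\|{\bf b}\|}-\frac{(\|{\bf a}\|-\|{\bf b}\|)^2}{2\|{\bf a}\|\|{\bf b}\|},\qquad\text{where now}\quad Q_j=\frac{a_j^2+b_j^2}2-r_ja_jb_j\ge0 .
\]
Since $\E Q_j=(1-\lambda r_j^2)/\mu$, the first ratio minus $1-\lambda t$ is regular. On $\Omega$ the second ratio is at most $2X^2/\omega$, where $X=\sqrt\omega\sum_j(a_j-b_j)(a_j+b_j)$. The terms of $X$ are centered, with sub-exponential norms at most $C\sqrt{\omega(1-\lambda r_j^2)}/\mu$. By (F1), $X$ is regular, so the second ratio is negligible. Thus $\kappa-\lambda t$ is regular, and so is $\kappa^2-\lambda^2t^2=2\lambda t(\kappa-\lambda t)+(\kappa-\lambda t)^2$.

The last term of \eqref{eq:xi} is at most $4\delta/\mu$ in size, because $1-\lambda^2t\le2(1-\lambda t)\le2\delta$ in case (i) and $t\le\delta$ in case (ii). It is therefore negligible, and $\xi=X_0+X_1$ is regular. In particular $\|\xi1_\Omega\|_p\le C\rho_p$ for $2\le p\le\mu$.

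Since $\rho_\mu\le2\omega$, Markov's inequality with $p=\mu$ shows that $\Omega'=\Omega\cap\{|\xi|\le C_*\omega\}$ has probability at least $1-3{\rm e}^{-c\mu}$ when $C_*$ is large. For $p\le\mu$ we get $\|\tilde\xi\|_p\le C\rho_p+C\omega{\rm e}^{-c\mu/p}\le C\rho_p$. For $p>\mu$ we get $\|\tilde\xi\|_p\le C_*\omega\le C_*\rho_p$. Finally, since $\E X_0=0$,
\[
|\E\tilde\xi|=\big|\E X_11_{\Omega'}+\E(\tilde\xi-X_0)(1-1_{\Omega'})\big|\le C\rho_2\big(\mu^{-1/2}+{\rm e}^{-c\mu}\big)\le\frac{C\sqrt{\omega\delta}}\mu,
\]
where the last inequality uses $\omega/\mu\le\delta$. \qed

\subsection{Proof of Lemma \ref{lem:run}}

Put $Z_i=y_i^*(y_i^*/y_i-1)$, which is affine in $T_i$, and put $w_i=(y_i^*/\mu_i)^2$. Let $\xi_i$ be the variable of Lemma \ref{lem:step} for step $i$. Substituting its definition gives
\[
Z_i=w_i\xi_i+\frac{y_i^*(y_{i-1}^*-y_{i-1})}{y_{i-1}-\lambda_i^2}
=Z_{i-1}+w_i\xi_i+\frac{\lambda_i^2Z_{i-1}^2}{(y_{i-1}^*)^2}\cdot\frac{y_{i-1}}{y_{i-1}-\lambda_i^2}.
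\]
Let $h=\eps\Delta$ in (a) and $h=\eps y_k^*$ in (b). In both cases $h\le y_k^*/4$. If $|Z_i|\le h$, then $y_i\le4y_i^*/3$, and so $|y_i-y_i^*|\le4h/3$. It thus suffices to bound $\Prob(i_0\le k)$, where $i_0$ is the first index with $|Z_i|>h$.

We have $y_{i-1}\ge2$ and $\sum_i\lambda_i^2/(y_{i-1}^*)^2\le\sum_i(1/y_i^*-1/y_{i-1}^*)\le1/y_k^*$. So up to time $i_0$, the last terms of the recursion sum to at most $2h^2/y_k^*\le h/2$. As $Z_0=0$, the event $i_0\le k$ forces $|\sum_{i\le i_0}w_i\xi_i|>h/2$.

We check below that Lemma \ref{lem:step} applies at every step $i\le i_0$, with deterministic $\omega$ and $\delta_i$. Put
\[
B=\sum_i\frac{w_i\sqrt{\omega\delta_i}}{\mu_{i-1}},\qquad V=\sum_i\frac{w_i^2\omega\delta_i}{\mu_{i-1}},\qquad U=\max_i\frac{w_i\omega}{\mu_{i-1}} .
\]
The event $\{i\le i_0\}$ depends only on the first $i-1$ steps. The conditional means of $w_i\tilde\xi_i1_{\{i\le i_0\}}$ have absolute sum at most $CB$. If $CB\le h/4$, applying (F2) to the centered variables gives
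\begin{equation}\label{eq:exit}
\Prob(i_0\le k)\le2\exp\big(-c\min\{h^2/V,h/U\}\big)+\Prob(\tilde\xi_i\ne\xi_i\text{ for some }i\le i_0).
\end{equation}

(a) Here $y_i^*=\mu_i+\sum_{l\le i}\sigma_l^2\le\mu_i+\Delta$, so $w_i\le4$. Before a step $i\le i_0$, at level $\mu=\mu_{i-1}$, the cosines satisfy
\[
\sum_j(1-r_j^2)=\mu\,\frac{y_{i-1}-\mu}{y_{i-1}}\le2\Delta .
\]
Also $1-\lambda_ir_j^2\le\sigma_i^2+(1-r_j^2)$. Hence (i) holds with $\omega=\min\{1,3\Delta\}$ and $\delta_i=\min\{\omega,\sigma_i^2+3\Delta/\mu\}$. Summing over $\mu>\nu$, with the Cauchy--Schwarz inequality for $\sum_i\sigma_i/\mu_{i-1}$, we obtain
\[
B^2+V\le C\omega\Delta/\nu,\qquad U\le4\omega/\nu .
\]
Since $\Delta/\omega\ge(1+\Delta)/4$, each of $h^2/B^2$, $h^2/V$, and $h/U$ is at least $c\eps^2\nu(1+\Delta)$. If $CB>h/4$, this quantity is bounded and the claim is trivial. Otherwise we use \eqref{eq:exit}. Clipping can occur only when $\Delta<1/3$, and then has probability at most $\sum_{\mu>\nu}3{\rm e}^{-c\mu}\le C{\rm e}^{-c\nu}$.

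(b) Cosines never increase, so (ii) holds at every step with $\omega=\delta_i$ equal to the initial $r_1^2$. No clipping occurs. We have $\mu_0/\omega\le y_0\le H\mu_0/\omega$, so $w_i\le H^4/\omega^2$. Since $\sum_i1/\mu_{i-1}\le H$,
\[
B^2+V\le C_H/\omega^2,\qquad U\le C_H/(\omega\nu).
\]
Also $y_k^*\ge y_0-k\ge y_0\nu/\mu_0\ge\nu/\omega$, so $h\ge\eps\nu/\omega$. Each of $h^2/B^2$, $h^2/V$, and $h/U$ is therefore at least $c_H\eps^2\nu^2$, and we conclude as in (a). \qed

\subsection{Proof of Lemma \ref{lem:trim}}

Write $B_{ji}=\lambda_ir_jA_{ji}+(1-\lambda_i^2r_j^2)^{1/2}A'_{ji}$ with an independent standard Gaussian matrix ${\bf A}'$. Define $\tilde{\bf B}$ from $\tilde\bR$ using the same $\bf A$ and ${\bf A}'$, and let $\tilde\bQ$ be the corresponding projector. With $\bR'=\bR-\tilde\bR$,
\[
\big|\|\bP\bR\bQ\|_F^2-\|\bP\tilde\bR\bQ\|_F^2\big|\le2\|\tilde\bR\|\tr\bR'+\|\bR'\|_F^2\le3S .
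\]
If $s$ cosines were set to zero, then $\bf B$ and $\tilde{\bf B}$ differ in at most $s$ rows. Both have rank $k$ almost surely, so their column spaces share a subspace of dimension at least $k-s$. Thus $\bQ-\tilde\bQ$ is a difference of two orthogonal projectors of rank at most $s$. The matrix $\tilde\bR\bP\tilde\bR$ is positive semidefinite with norm at most $\tau^2$, so
\[
\big|\|\bP\tilde\bR\bQ\|_F^2-\|\bP\tilde\bR\tilde\bQ\|_F^2\big|=\big|\tr\big(\tilde\bR\bP\tilde\bR(\bQ-\tilde\bQ)\big)\big|\le s\tau^2\le S .
\]
The lemma follows from the two bounds. \qed

\subsection{Proof of Lemma \ref{lem:count}}

The cosines are distributed as the singular values of a $k\times k$ corner $\bf X$ of a Haar matrix in $SO(\mu)$. For unit vectors ${\bf u},{\bf v}$, the function ${\bf u}^{\rm T}{\bf Xv}$ is centered and $1$-Lipschitz. Applying (F3) on two $1/4$-nets of size at most $9^k$ gives $\E\|{\bf X}\|\le C\sqrt{k/\mu}$. For $s\le k$, let $f$ be the Euclidean norm of the $s$ largest singular values of $\bf X$. It is $1$-Lipschitz, and $\E f\le C\sqrt{sk/\mu}$. If $\ell\ge s$, then $f>C_1\sqrt{sk/\mu}$. By (F3) this has probability at most $2\exp(-c(C_1-C)^2sk)$, which is at most ${\rm e}^{-4sk}$ for large $C_1$. \qed

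\subsection{Proof of Lemma \ref{lem:last}}

Take $\bf V$ to be the first $m$ columns of a Haar matrix in $SO(M)$. The function $f=\|{\bf G}^{1/2}{\bf V}\|_F$ is $\sqrt\omega$-Lipschitz, and $f_0^2:=\E f^2=m\tr{\bf G}/M\le m\delta$. By (F3), $|f_0-\E f|\le({\rm Var}\,f)^{1/2}\le C\sqrt{\omega/M}$. Hence $\Prob(|f-f_0|>s)\le C{\rm e}^{-cMs^2/\omega}$ for all $s>0$. For $s=\eps\sqrt{m\delta}$, the inequality $|f-f_0|\le s$ implies $|f^2-f_0^2|\le3\eps m\delta$. \qed

\end{document}
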